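# Perspective Envelopes Have Worst-Case Gap Ratio 1 + π/4 for Bilinear Functions with Nonnegative Coefficients and Common Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the worst-case strength of Hijazi's perspective envelopes for the functions

$$b(\mathbf x)=\sum_{i<j}a_{ij}x_ix_j,\qquad a_{ij}\ge 0,\qquad \mathbf x\in[0,1]^n .$$

Strength is measured by the gap ratio: the distance between the upper and lower bounds of a relaxation, divided by the distance between the concave and convex envelopes of $b$. For the McCormick relaxation, the supremum of this ratio is known to be 2. For ordered variables $x_1\le\dots\le x_n$, we prove that the perspective relaxation has worst-case ratio $1+\pi/4-\Theta(1/n)$. On the cube, branching on all disjunctions $x_i\le x_j\vee x_i\ge x_j$ and taking the convex hull of the $n!$ perspective relaxations lowers the supremum from 2 to exactly $1+\pi/4\approx1.785$. If every variable is also split into $q\ge2$ equal intervals, the supremum is $1+1/q$, with or without dominance branching.

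**Keywords** Bilinear Programming · Perspective Envelopes · Gap Ratio · Dominance Branching · Hilbert-Type Inequality

## 1 Introduction

A global solver usually relaxes a bilinear function one term at a time. It replaces each product $x_ix_j$ by a variable $z_{ij}$ which, on the unit cube, is subject to the McCormick inequalities [12],

$$\max\{0,\;x_i+x_j-1\}\le z_{ij}\le\min\{x_i,x_j\}.$$

Hijazi [7] described the convex hull of one product over a box cut by a dominance constraint $x_i\le x_j$. For unit bounds, the lower bound above becomes the perspective inequality

$$x_i^2\le(1+x_i-x_j)\,z_{ij}.$$

He proposed to create dominance constraints by branching, and reported average optimality gaps about half those of McCormick on instances with two products. The description is exact for one product. It leaves open how much the envelope and the branching rule can achieve when many products share variables.

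*Related Work.* The closest result is due to Luedtke, Namazifar and Linderoth [11]. For nonnegative coefficients on the cube, they show that the McCormick gap is at most twice the convex hull gap, and the factor 2 is asymptotically tight. For coefficients of both signs, Boland et al. [3] show that the worst factor has order $\sqrt n$. Envelopes of one product over triangles go back to Sherali and Alameddine [15] and to Linderoth [9], who also branches into triangles. Müller, Serrano and Gleixner [13] use envelopes over convex polygons in a solver, and Göß et al. [5] treat nonconvex polygons. Anstreicher and Burer [1] give semidefinite descriptions of the joint hull of all products over triangulated polytopes of dimension at most three. Beach et al. [2] compute maximum and average errors of grid relaxations of one product. We know of no earlier analysis of the gap ratio for perspective envelopes or for dominance branching.

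In this work, we assume nonnegative coefficients and a common interval for all variables, scaled to $[0,1]$. We show that the best factor valid in every dimension is $1+\pi/4$. This holds both when the variables are ordered by the model (Theorem 1) and when they are ordered by exhaustive branching (Theorem 2). For ordered variables, no term-by-term relaxation does better, and adding all pairwise products of the ordering constraints does not help. We also show that dominance branching on top of a uniform grid with at least two intervals per variable leaves the best such factor unchanged (Theorem 3). Section 2 treats ordered variables and Section 3 treats branching.

## 2 The Gap of the Perspective Relaxation

### 2.1 Background on perspective envelopes

For $0\le x\le y\le1$, let

$$p(x,y)=\frac{x^2}{1+x-y},\qquad g(x,y)=x-p(x,y)=\frac{x(1-y)}{x+(1-y)},$$

with $p(0,1)=g(0,1)=0$. We use the unit-box case of [7, Theorem 3], which also follows from [9, 15]:

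$$\operatorname{conv}\{(x,y,xy)\mid 0\le x\le y\le1\}=\{(x,y,z)\mid 0\le x\le y\le 1,\ p(x,y)\le z\le x\}.\tag{1}$$

Let $\Delta_n=\{\mathbf x\mid0\le x_1\le\dots\le x_n\le1\}$. Applying (1) to every pair gives the *perspective relaxation*

$$\mathcal P_n=\{(\mathbf x,\mathbf z)\mid \mathbf x\in\Delta_n,\ p(x_i,x_j)\le z_{ij}\le x_i\text{ for all }i<j\}.$$

### 2.2 Notations

Throughout, $n\ge2$, $\gamma=1+\pi/4$, and $\mathcal D$ is either $\Delta_n$ or $[0,1]^n$. The coefficients $a_{ij}$ of $b$ are nonnegative unless stated otherwise. The joint hull of the products is

$$\mathcal H(\mathcal D)=\operatorname{conv}\{(\mathbf x,(x_ix_j)_{i<j})\mid\mathbf x\in\mathcal D\}.$$

A *rounding* of $\mathbf x$ in $\mathcal D$ is a random vector $\mathbf X\in\mathcal D$ with $\mathbb E\mathbf X=\mathbf x$. The points of $\mathcal H(\mathcal D)$ are exactly the vectors $(\mathbf x,(\mathbb EX_iX_j)_{i<j})$ obtained from roundings.

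A *relaxation on* $\mathcal D$ is a compact convex set $\mathcal R\supseteq\mathcal H(\mathcal D)$ whose points satisfy $\mathbf x\in\mathcal D$ and $z_{ij}\le\min\{x_i,x_j\}$. Its gap is

$$\operatorname{gap}_{\mathcal R}(b,\mathbf x)=\max_{\mathbf z:(\mathbf x,\mathbf z)\in\mathcal R}\sum_{i<j} a_{ij}z_{ij}-\min_{\mathbf z:(\mathbf x,\mathbf z)\in\mathcal R}\sum_{i<j} a_{ij}z_{ij}.$$

For $\mathcal R=\mathcal H(\mathcal D)$, this is the concave envelope of $b$ minus its convex envelope. The *gap ratio* $\rho(\mathcal R)$ is the least $r$ such that

$$\operatorname{gap}_{\mathcal R}(b,\mathbf x)\le r\,\operatorname{gap}_{\mathcal H(\mathcal D)}(b,\mathbf x)$$

for all $\mathbf x\in\mathcal D$ and all $b$ with nonnegative coefficients. Note that

$$\operatorname{gap}_{\mathcal P_n}(b,\mathbf x)=\sum_{i<j}a_{ij}\,g(x_i,x_j).\tag{2}$$

We write $U(\mathbf x)=\sum_{i<j}a_{ij}\min\{x_i,x_j\}$. Given $\mathbf x$ and $u\in[0,1]$, the *threshold vector* $\mathbf t(u)$ has $t_i(u)=1$ if $u\le x_i$, and $t_i(u)=0$ otherwise.

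### 2.3 The Upper Bound

The first lemma reduces upper bounds to the construction of roundings. Its first assertion is the classical threshold argument [10].

**Lemma 1** *For every relaxation $\mathcal R$ on $\mathcal D$, the maximum in the definition of the gap equals $U(\mathbf x)$. Suppose that $\mathcal R=\operatorname{conv}(\mathcal G)$ and $r\ge1$, and that for every $(\mathbf x,\mathbf z)\in\mathcal G$ some rounding of $\mathbf x$ in $\mathcal D$ satisfies*

$$\min\{x_i,x_j\}-z_{ij}\le r\,\big(\min\{x_i,x_j\}-\mathbb EX_iX_j\big)\quad\text{for all }i<j.$$

*Then $\rho(\mathcal R)\le r$.*

*Proof* For $u$ uniform on $[0,1]$, the vector $\mathbf t(u)$ is a rounding of $\mathbf x$ in $\mathcal D$, and $\mathbb E\,t_i(u)t_j(u)=\min\{x_i,x_j\}$. This proves the first assertion.

Let $L$ be the convex envelope of $b$ on $\mathcal D$. Every rounding has $\mathbb Eb(\mathbf X)\ge L(\mathbf x)$, so the hypothesis gives

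$$\sum_{i<j} a_{ij}z_{ij}\ge rL(\mathbf x)-(r-1)U(\mathbf x)\quad\text{on }\mathcal G.$$

The right-hand side is convex, because $U$ is concave. The inequality therefore holds on $\mathcal R$. It rearranges to $U-\sum a_{ij}z_{ij}\le r(U-L)$. □

We next express $g$ as an integral. For $0<u<v<1$, define

$$K(u,v)=\frac{2u(1-v)}{(1+u-v)^3}.$$

This kernel is invariant under $(u,v)\mapsto(1-v,1-u)$. For $y\ge u$ we have $\int_y^1K(u,v)\,dv=(1-y)^2/(1+u-y)^2$. Consequently,

$$g(x,y)=\int_0^x\!\!\int_y^1K(u,v)\,dv\,du,\tag{3}$$

$$\int_u^1K(u,v)\,dv=(1-u)^2,\qquad\int_0^vK(u,v)\,du=v^2.\tag{4}$$

For a step function $\phi$ on $[0,1]$, let

$$Q(\phi)=\iint_{u<v}K(u,v)\,\big(\phi(u)+\phi(v)\big)^2\,du\,dv .$$

The next lemma builds one rounding that serves all pairs at once. It adapts the factorization of (scaled) diagonally dominant nonnegative matrices into vectors with two nonzero entries [4, 8].

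**Lemma 2** *Let $\mathbf x\in\Delta_n\setminus\{0,1\}^n$. There are a step function $\phi$ with at most $n$ jumps and $\int_0^1\phi^2=1$, a number $0<\mu\le Q(\phi)$, and a rounding of $\mathbf x$ in $\Delta_n$ such that*

$$x_i-\mathbb EX_iX_j=g(x_i,x_j)/\mu\quad\text{for all }i<j.$$

*Proof* Put $x_0=0$ and $x_{n+1}=1$. For $0\le k\le n$, let $I_k=(x_k,x_{k+1}]$ and let $\lambda_k$ be its length. Below, $k$ and $l$ range over the nonempty intervals, of which there are at least two. On $I_k$ the threshold vector has a constant value $\mathbf t^k$, with $t^k_i=1$ exactly when $k<i$. Thus $\mathbf x=\sum_k\lambda_k\mathbf t^k$. For $k<l$, set

$$\omega_{kl}=\omega_{lk}=\iint_{I_k\times I_l}K>0.$$

Consider the positive matrix with off-diagonal entries $\omega_{kl}/\lambda_k$ and diagonal entries $\sum_{l\ne k}\omega_{kl}/\lambda_k$. Perron's theorem gives an eigenvalue $\mu>0$ and a positive eigenvector $(\phi_k)$, so that

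$$\sum_{l\ne k}\omega_{kl}(\phi_k+\phi_l)=\mu\lambda_k\phi_k.\tag{5}$$

Normalize by $\sum_k\lambda_k\phi_k^2=1$, and let $\phi=\phi_k$ on $I_k$. Multiplying (5) by $\phi_k$ and summing gives

$$\mu=\sum_{k<l}\omega_{kl}(\phi_k+\phi_l)^2\le Q(\phi).$$

For each $k<l$, let

$$\mathbf X=\frac{\phi_l\,\mathbf t^k+\phi_k\,\mathbf t^l}{\phi_k+\phi_l}\quad\text{with probability}\quad\frac{\omega_{kl}(\phi_k+\phi_l)^2}{\mu\,\phi_k\phi_l}.$$

By (5), the total weight given to $\mathbf t^k$ is $\lambda_k$. Hence the probabilities sum to one and $\mathbb E\mathbf X=\mathbf x$.

Fix $i<j$. In the outcome indexed by $(k,l)$, the product $X_i(1-X_j)$ equals $\phi_k\phi_l/(\phi_k+\phi_l)^2$ if $k<i$ and $l\ge j$, and is zero otherwise. By (3),

$$\mathbb E\,X_i(1-X_j)=\frac1\mu\sum_{k<i,\ l\ge j}\omega_{kl}=\frac{g(x_i,x_j)}\mu.\qquad\square$$

It remains to bound $Q$. We use the square-root weights familiar from Hilbert's inequality [6, Chapter IX], and keep the remainder

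$$D(\phi)=\iint_{u<v}\frac{K(u,v)}{\sqrt{u(1-v)}}\Big(\sqrt u\,\phi(u)-\sqrt{1-v}\,\phi(v)\Big)^2du\,dv .$$

**Lemma 3** *Every step function $\phi$ satisfies*

$$Q(\phi)+D(\phi)=\int_0^1\Big(u^2+(1-u)^2+\frac\pi4\Big)\phi(u)^2\,du\le\gamma\int_0^1\phi^2 .$$

*Proof* The mixed terms cancel, and the integrand of $Q+D$ is

$$K(u,v)\left[\Big(1+\sqrt{\tfrac u{1-v}}\Big)\phi(u)^2+\Big(1+\sqrt{\tfrac{1-v}u}\Big)\phi(v)^2\right].$$

By (4), the terms without square roots contribute $\int_0^1(u^2+(1-u)^2)\phi(u)^2du$. The substitution $1-v=u\tan^2\theta$ gives

$$\int_u^1K(u,v)\sqrt{\tfrac u{1-v}}\,dv=\int_0^{\arccos\sqrt u}\sin^2 2\theta\,d\theta .$$

By the symmetry of $K$,

$$\int_0^vK(u,v)\sqrt{\tfrac{1-v}u}\,du=\int_0^{\arccos\sqrt{1-v}}\sin^22\theta\,d\theta=\int_{\arccos\sqrt v}^{\pi/2}\sin^22\theta\,d\theta .$$

At any given point of $(0,1)$, these two weights add up to $\int_0^{\pi/2}\sin^22\theta\,d\theta=\pi/4$. □

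Lemmas 1–3 already yield $\rho(\mathcal P_n)\le\gamma$. The next lemma is needed only for the dependence on $n$.

**Lemma 4** *If the step function $\phi$ has at most $n$ jumps and $\int_0^1\phi^2=1$, then $D(\phi)\ge10^{-4}/n$.*

*Proof* Write $D=D(\phi)$. This number is unchanged when $\phi(u)$ is replaced by $\phi(1-u)$, so we may assume $\int_0^{1/2}\phi^2\ge\frac12$. For $s,t\ge0$, substitute $u=e^{-s}/2$ and $1-v=e^{-t}/2$, and put

$$f(s)=\sqrt u\,\phi(u),\qquad\tilde f(t)=\sqrt{1-v}\,\phi(v).$$

Then $\frac12\le\int_0^\infty f^2\le1$. Keeping only the region $u\le\frac12\le v$ gives

$$D\ge\int_0^\infty\!\!\int_0^\infty\frac{(f(s)-\tilde f(t))^2}{4\cosh^3((s-t)/2)}\,ds\,dt .$$

For an integer $j\ge0$, let $\alpha_j$ be the mean of $f$ on $[j,j+2]$, and define $\sigma_j,F_j\ge0$ by

$$\sigma_j^2=\int_j^{j+2}(f-\alpha_j)^2,\qquad F_j^2=\int_j^{j+1}f^2 .$$

On the square $[j,j+2]^2$, the denominator above is less than 15, and the numerator has integral at least $2\sigma_j^2$. Almost every point lies in at most two such squares. Therefore

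$$\sum_j\sigma_j^2\le15D.\tag{6}$$

Comparing both $F_j$ and $F_{j+1}$ with $|\alpha_j|$ gives $|F_j-F_{j+1}|\le\sqrt2\,\sigma_j$. Since $F_j\to0$, telescoping and Cauchy–Schwarz yield

$$F_j^2\le\sum_{l\ge j}|F_l-F_{l+1}|\,(F_l+F_{l+1})\le2\sqrt{30D}\le11\sqrt D.\tag{7}$$

Call $j$ *heavy* if $f$ has at least $\sqrt n$ jumps in $(j,j+1)$. There are at most $\sqrt n$ heavy indices.

If $j$ is not heavy, then $[j,j+1]$ splits into at most $2\sqrt n$ intervals, on each of which $f$ is a multiple of $e^{-s/2}$. On such an interval, of length $\ell\le1$, minimizing over the multiple gives

$$\int(f-\alpha_j)^2\ge\alpha_j^2\big(\ell-4\tanh(\ell/4)\big)\ge\alpha_j^2\ell^3/50 .$$

The last step uses $\tanh y\le y-y^3/3+2y^5/15$ for $0\le y\le\frac14$. The lengths sum to one, so their cubes sum to at least $1/(4n)$. Hence $\alpha_j^2\le200n\sigma_j^2$, and

$$F_j^2\le(|\alpha_j|+\sigma_j)^2\le230\,n\,\sigma_j^2 .$$

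Using (7) for the heavy indices and (6) for the others, we obtain

$$\tfrac12\le\sum_jF_j^2\le11\sqrt{nD}+3450\,nD .$$

This is impossible if $nD<10^{-4}$. □

### 2.4 The Lower Bound

The examples place half of the variables near 0 and half near 1, over many scales. Let $m=\lfloor n/2\rfloor$, and write $i'=2m+1-i$ for $1\le i\le m$. Given levels $0<s_1\le\dots\le s_m\le\frac12$, define $\bar{\mathbf x}\in\Delta_n$ by

$$\bar x_i=s_i,\qquad\bar x_{i'}=1-s_i,$$

and by $\bar x_n=1$ if $n$ is odd. Given weights $w_i=w_{i'}\ge0$, define

$$b_0(\mathbf x)=\sum_{1\le i<j\le2m}w_iw_j\,x_ix_j,\qquad b_1(\mathbf x)=b_0(\mathbf x)+\frac12\sum_{i=1}^{m-1}w_i^2\big(x_ix_{i+1}+x_{i'}x_{(i+1)'}\big),$$

$$A=\sum_{i,j=1}^mw_iw_j\min\{s_i,s_j\},\qquad C=\sum_{i,j=1}^mw_iw_j\frac{s_is_j}{s_i+s_j}.$$

The function $b_0$ will be used on the cube, and $b_1$ on $\Delta_n$.

**Lemma 5** *We have $\operatorname{gap}_{\mathcal H([0,1]^n)}(b_0,\bar{\mathbf x})\le A$. If $w_m=0$, then also $\operatorname{gap}_{\mathcal H(\Delta_n)}(b_1,\bar{\mathbf x})\le A$.*

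*Proof* Let $\mathbf X$ be a rounding of $\bar{\mathbf x}$ in the cube, and put $Y_i=1-X_{i'}$. Then $\mathbb EX_i=\mathbb EY_i=s_i$ for $i\le m$. By Lemma 1, it suffices to bound $U(\bar{\mathbf x})-\mathbb Eb(\mathbf X)$.

Per unit coefficient, the contributions to this difference are as follows, for $i,j\le m$:

- a pair $\{i,j\}$ with $i<j$ contributes $s_i-\mathbb EX_iX_j$;
- a pair $\{i',j'\}$ with $i<j$ contributes $s_i-\mathbb EY_iY_j$;
- a pair $\{i,j'\}$ contributes $\mathbb EX_iY_j$.

For $b_0$, the total equals

$$2\sum_{i<j\le m}w_iw_js_i+\frac12\sum_{i\le m}w_i^2\,\mathbb E(X_i^2+Y_i^2)-\frac12\,\mathbb E\Big(\sum_{i\le m}w_i(X_i-Y_i)\Big)^2.\tag{8}$$

Dropping the last term and using $X_i^2\le X_i$ and $Y_i^2\le Y_i$ bounds (8) by $A$.

For $b_1$, we must add to (8) the quantity

$$\frac12\sum_{i<m}w_i^2\big(2s_i-\mathbb EX_iX_{i+1}-\mathbb EY_iY_{i+1}\big).$$

If $\mathbf X\in\Delta_n$, then $X_i^2\le X_iX_{i+1}$ and $Y_i^2\le Y_iY_{i+1}$. As $w_m=0$, the total is again at most $A$. □

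We now fix the levels and weights. Let $m\ge2$ and $0<h\le1$. Put $c_i=\sqrt{2/m}\,\sin(\pi i/m)$ for $0\le i\le m$, and $c_i=0$ for all other integers $i$. For small $\varepsilon>0$, choose

$$s_i=\varepsilon e^{2hi},\qquad w_i=c_i/\sqrt{s_i}.\tag{9}$$

In particular, $w_m=0$.

**Lemma 6** *With the choice (9), $A$ and $C$ do not depend on $\varepsilon$, and*

$$\lim_{\varepsilon\to0}\operatorname{gap}_{\mathcal P_n}(b_0,\bar{\mathbf x})=A+C-1,\qquad\lim_{\varepsilon\to0}\operatorname{gap}_{\mathcal P_n}(b_1,\bar{\mathbf x})=A+C.$$

*Moreover, with an absolute implied constant,*

$$A\le\frac2h+\frac h6,\qquad C\ge\frac\pi{2h}-O\Big(\frac1{m^2h^3}\Big).$$

*Proof* For $d\in\mathbb Z$, let $r_d=\sum_ic_ic_{i+d}$, so that $r_0=1$. Substituting (9) gives

$$A=\sum_{d\in\mathbb Z}r_d\,e^{-h|d|},\qquad C=\frac12\sum_{d\in\mathbb Z}\frac{r_d}{\cosh hd}.$$

We evaluate the gaps by (2). Since $g(s_i,1-s_j)=s_is_j/(s_i+s_j)$, the pairs $\{i,j'\}$ contribute exactly $C$. For $i<j\le m$,

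$$g(s_i,s_j)=g(1-s_j,1-s_i)=s_i(1+o(1))\quad\text{as }\varepsilon\to0.$$

The other pairs of $b_0$ therefore contribute $A-\sum_ic_i^2=A-1$ in the limit. The additional terms of $b_1$ contribute $\sum_ic_i^2=1$.

By Cauchy–Schwarz, $r_d\le1$. Hence $A\le\coth(h/2)\le2/h+h/6$.

To bound $C$, note that $\sum_i(c_{i+1}-c_i)^2=4\sin^2(\pi/2m)\le\pi^2/m^2$. The triangle inequality in $\ell^2$ gives

$$r_d=1-\frac12\sum_i(c_{i+d}-c_i)^2\ge1-\frac{\pi^2d^2}{2m^2}.$$

By Poisson summation,

$$\sum_{d\in\mathbb Z}\frac1{\cosh hd}=\frac\pi h\sum_{l\in\mathbb Z}\frac1{\cosh(\pi^2l/h)}\ge\frac\pi h .$$

Finally, $\sum_dd^2/\cosh hd\le4\sum_{d\ge1}d^2e^{-hd}=O(h^{-3})$. The bound on $C$ follows. □

### 2.5 The Gap Ratio

The two bounds combine into the main result.

**Theorem 1** *For nonnegative coefficients on $\Delta_n$, there is an absolute constant $\kappa$ such that, for all $n\ge2$,*

$$1+\frac\pi4-\frac\kappa n\;\le\;\rho(\mathcal P_n)\;\le\;1+\frac\pi4-\frac{10^{-4}}n .$$

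*Proof* Let $(\mathbf x,\mathbf z)\in\mathcal P_n$, so that $x_i-z_{ij}\le g(x_i,x_j)$. If $\mathbf x\in\{0,1\}^n$, all these values of $g$ vanish and we take $\mathbf X=\mathbf x$. Otherwise we take the rounding of Lemma 2. By Lemmas 3 and 4, it has $\mu\le\gamma-10^{-4}/n$. In both cases the hypothesis of Lemma 1 holds with $r=\gamma-10^{-4}/n$, which proves the upper bound.

For the lower bound, we may assume $n\ge4$ by enlarging $\kappa$. Lemmas 5 and 6, applied to $b_1$, give

$$\rho(\mathcal P_n)\ge1+\frac CA\ge1+\frac\pi4-O\Big(h^2+\frac1{m^2h^2}\Big).$$

Take $h=m^{-1/2}$. □

For instance, when $m=2$ the function $b_1$ is a multiple of $x_1x_2+x_3x_4+2x_1x_4$. Here $A=1$ and $C=\frac12$, so three products already force a ratio of $3/2$.

*Remark 1* The McCormick relaxation restricted to $\Delta_n$ has ratio exactly 2. Its gap for the pair $i<j$ is $\min\{x_i,1-x_j\}$. For $u$ uniform, the rounding $\mathbf X=\frac12(\mathbf t(u)+\mathbf t(1-u))$ makes $\mathbb EX_i(1-X_j)$ equal to half of this, so the ratio is at most 2. For $b=x_1x_2$ at $(\frac12,\dots,\frac12)$, the McCormick gap is $\frac12$ and the hull gap is $\frac14$.

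*Remark 2* No term-by-term relaxation on $\Delta_n$ is stronger than $\mathcal P_n$, even if the envelopes of a term may depend on all $n$ variables. Indeed, let $(X_i,X_j)$ be a rounding of $(x_i,x_j)$ in $\Delta_2$. Let $F$ be the piecewise linear function through $(0,0)$, $(x_i,X_i)$, $(x_j,X_j)$ and $(1,1)$. When two abscissas coincide, so do the ordinates, almost surely. Then $(F(x_1),\dots,F(x_n))$ is a rounding of $\mathbf x$ in $\Delta_n$ that extends the given one.

*Remark 3* The gap of $\mathcal P_n$ is unchanged if we add the linearizations of all products

$$(x_{k+1}-x_k)(x_{l+1}-x_l)\ge0,\qquad0\le k\le l\le n,$$

together with $z_{ii}\ge x_i^2$, where $z_{ii}$ stands for $x_i^2$. To see this, take a symmetric random pair $(u,v)$ with density $K$ on $\{u<v\}$ and with mass $2u(1-u)\,du$ on the diagonal. By (4), its marginals are uniform. By (3), $\Pr(u\le x_i,\ v\le x_j)=p(x_i,x_j)$ for $i\le j$. At the minimizer $z_{ij}=p(x_i,x_j)$, each linearized product therefore equals the probability of $I_k\times I_l$, which is nonnegative. Also $p(x_i,x_i)=x_i^2$. So the minimizer remains feasible.

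*Remark 4* Both assumptions of Theorem 1 are needed for a finite ratio. With mixed signs, $x_1x_3-x_2x_3$ has hull gap zero at $(\frac12,\frac12,\frac12)\in\Delta_3$, since every rounding has $X_1=X_2$. Its perspective gap is $\frac12$.

With unequal bounds, take $x_1\le x_2\le x_3$, where $x_1\in[0,2]$ and $x_2,x_3\in[1,2]$. Every rounding of $(1,1,\frac32)$ has $X_1=X_2=1$, so $x_1x_3$ has hull gap zero there. Its two-variable gap is positive, because $(1,\frac32)$ is interior to the domain of $(x_1,x_3)$.

## 3 Impact on Branching

We now work on the cube and compare two ways of branching. Fix $q\ge1$, and split the range of every variable into $q$ equal intervals.

1. On each of the $q^n$ boxes, impose the McCormick inequalities of that box for all pairs. Let $\mathcal M_{n,q}$ be the convex hull of the union of these sets.
2. Divide each box further according to the $n!$ orders of the variables. On each leaf, impose for every pair the hull from [7], that is, the convex hull of the product under its bounds and its dominance constraint. Let $\mathcal T_{n,q}$ be the convex hull of the union of these sets.

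Both are relaxations on $[0,1]^n$, and $\mathcal T_{n,q}\subseteq\mathcal M_{n,q}$. Minimizing a linear function of $(\mathbf x,\mathbf z)$ over either set gives the bound of the corresponding branching tree. The set $\mathcal M_{n,1}$ is the McCormick relaxation. The set $\mathcal T_{n,1}$ is the strongest relaxation obtainable from dominance branching alone with these envelopes, so the lower bound below also applies to every partial tree.

**Theorem 2** *For nonnegative coefficients on $[0,1]^n$,*

$$1+\frac\pi4-O(n^{-2/3})\;\le\;\rho(\mathcal T_{n,1})\;\le\;1+\frac\pi4-\frac{10^{-4}}n .$$

*Proof* The set $\mathcal T_{n,1}$ is the convex hull of the $n!$ permuted copies of $\mathcal P_n$. The proof of Theorem 1 provides a suitable rounding for each point of each copy. These roundings lie in the cube, so Lemma 1 gives the upper bound.

For the lower bound, use $b_0$ with $h=m^{-2/3}$. By Lemma 6, $C\ge1$ for large $m$. Since $\mathcal P_n\subseteq\mathcal T_{n,1}$, Lemmas 5 and 6 give

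$$\rho(\mathcal T_{n,1})\ge1+\frac{C-1}A\ge1+\frac\pi4-O\Big(h+\frac1{m^2h^2}\Big)=1+\frac\pi4-O(n^{-2/3}).\qquad\square$$

On a uniform grid with $q\ge2$, the worst-case advantage of dominance branching vanishes as $n$ grows.

**Theorem 3** *For nonnegative coefficients on $[0,1]^n$ and every $q\ge1$,*

$$1+\frac1q-\frac1{\lfloor n/2\rfloor}\;\le\;\rho(\mathcal M_{n,q})\;\le\;1+\frac1q .$$

*If $q\ge2$, the same bounds hold for $\rho(\mathcal T_{n,q})$.*

*Proof* For the upper bounds, it suffices to treat $\mathcal M_{n,q}$. As in [11], which covers $q=1$, we use Padberg's theorem [14]: every vertex of the McCormick polytope of the unit cube has $\mathbf x\in\{0,\frac12,1\}^n$. By rescaling, $\mathcal M_{n,q}$ is the convex hull of points $(\mathbf x,\mathbf z)$ in which every $x_i$ is a multiple of $1/(2q)$ and $\mathbf z$ satisfies the McCormick inequalities of a grid box.

Fix such a point and a pair, labelled so that $x_i\le x_j$. If either coordinate is 0 or 1, then $z_{ij}=x_i$ and the condition of Lemma 1 holds for any rounding. Otherwise both coordinates lie in $J=[\frac1{2q},1-\frac1{2q}]$. The McCormick error on a square of side $1/q$ is at most $1/(4q^2)$, so

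$$x_i-z_{ij}\le x_i(1-x_j)+\frac1{4q^2}.$$

With probability $q/(q+1)$, let $\mathbf X=\mathbf x$. Otherwise, draw $u$ uniformly from $[0,1]$. If $u\in J$, let $\mathbf X=\mathbf t(u)$. If $u\notin J$, replace every fractional coordinate of $\mathbf x$ by $\frac12$. This is a rounding, because $(x_i-\frac1{2q})+\frac1q\cdot\frac12=x_i$. For fractional $x_i\le x_j$,

$$\mathbb E\,X_i(1-X_j)=\frac q{q+1}\,x_i(1-x_j)+\frac1{q+1}\cdot\frac1{4q}=\frac q{q+1}\Big(x_i(1-x_j)+\frac1{4q^2}\Big).$$

Lemma 1 applies with $r=1+1/q$.

For the lower bounds, use $b_0$ and $\bar{\mathbf x}$ from Section 2.4 with $w_i=1$ and $s_i=\varepsilon<1/(2q)$. By Lemma 5, the hull gap is at most $m^2\varepsilon$. Consider the box in which the first $m$ variables lie in $[0,\frac1q]$ and the others in $[1-\frac1q,1]$. Set $z_{ij'}=\varepsilon(1-\frac1q)$ for $i,j\le m$, and give every other product its true value at $\bar{\mathbf x}$. We have

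$$\Big(\varepsilon,\,1-\varepsilon,\,\varepsilon\big(1-\tfrac1q\big)\Big)=q\varepsilon\Big(\tfrac1q,\,1-\tfrac1q,\,\tfrac1q\big(1-\tfrac1q\big)\Big)+(1-q\varepsilon)\,(0,1,0).$$

Both points on the right lie on the graph of the product over the box, so $(\bar{\mathbf x},\mathbf z)\in\mathcal M_{n,q}$. If $q\ge2$, both also satisfy the dominance constraint, so $(\bar{\mathbf x},\mathbf z)\in\mathcal T_{n,q}$. In either case, the gap of the relaxation is at least

$$U(\bar{\mathbf x})-\sum_{i<j\le2m}z_{ij}=m(m-1)\,\varepsilon(1-\varepsilon)+\frac{m^2\varepsilon}q .$$

Divide by $m^2\varepsilon$ and let $\varepsilon\to0$. □

**Table 1** Supremum over $n$ of the gap ratio, for nonnegative coefficients and unit bounds

| Setting | McCormick envelopes | Perspective envelopes, with full dominance branching on the cube |
|---|---|---|
| Ordered variables | $2$ | $1+\pi/4$ |
| Cube, no grid | $2$ (see [11]) | $1+\pi/4$ |
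| Cube, $q\ge2$ equal intervals per variable | $1+1/q$ | $1+1/q$ |

Table 1 collects the results. Bisecting each variable once produces $2^n$ linear relaxations and guarantees the ratio $3/2$. Exhaustive dominance branching produces $n!$ second-order cone relaxations, and its ratio tends to $1+\pi/4>3/2$.

## 4 Conclusion

For bilinear functions with nonnegative coefficients and common variable bounds, perspective envelopes replace the McCormick factor 2 by $1+\pi/4$. This constant is best possible, whether the variables are ordered by the model or by branching. The results concern the worst case over points and coefficients, and our extremal points lie near a vertex of the cube, so they do not conflict with the average gains reported in [7].

Two questions remain. Theorem 2 places $1+\pi/4-\rho(\mathcal T_{n,1})$ between the orders $n^{-1}$ and $n^{-2/3}$, and we have not determined the exact order. Also, the bound (8) relies on the nonnegativity of a square, which a semidefinite constraint captures. Our lower bounds therefore do not cover semidefinite strengthenings of $\mathcal P_n$.

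## References

1. Anstreicher, K.M., Burer, S.: Computable representations for convex hulls of low-dimensional quadratic forms. *Mathematical Programming* **124**, 33–43 (2010)
2. Beach, B., Burlacu, R., Bärmann, A., Hager, L., Hildebrand, R.: Enhancements of discretization approaches for non-convex mixed-integer quadratically constrained quadratic programming: Part II. arXiv:2302.01164 (2023)
3. Boland, N., Dey, S.S., Kalinowski, T., Molinaro, M., Rigterink, F.: Bounding the gap between the McCormick relaxation and the convex hull for bilinear functions. *Mathematical Programming* **162**, 523–535 (2017)
4. Drew, J.H., Johnson, C.R., Loewy, R.: Completely positive matrices associated with M-matrices. *Linear and Multilinear Algebra* **37**, 303–310 (1994)
5. Göß, A., Krause, J., Kuchlbauer, M., Kuen, T.: On convex envelopes of bilinear terms over polygonal domains. arXiv:2610.39826 (2026)
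6. Hardy, G.H., Littlewood, J.E., Pólya, G.: *Inequalities*, 2nd edn. Cambridge University Press (1952)
7. Hijazi, H.: Perspective envelopes for bilinear functions. Manuscript, NICTA and The Australian National University
8. Kaykobad, M.: On nonnegative factorization of matrices. *Linear Algebra and its Applications* **96**, 27–33 (1987)
9. Linderoth, J.: A simplicial branch-and-bound algorithm for solving quadratically constrained quadratic programs. *Mathematical Programming* **103**, 251–282 (2005)
10. Lovász, L.: Submodular functions and convexity. In: *Mathematical Programming: The State of the Art*, pp. 235–257. Springer (1983)
11. Luedtke, J., Namazifar, M., Linderoth, J.: Some results on the strength of relaxations of multilinear functions. *Mathematical Programming* **136**, 325–351 (2012)
12. McCormick, G.P.: Computability of global solutions to factorable nonconvex programs: Part I. Convex underestimating problems. *Mathematical Programming* **10**, 147–175 (1976)
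13. Müller, B., Serrano, F., Gleixner, A.: Using two-dimensional projections for stronger separation and propagation of bilinear terms. arXiv:1903.05521 (2019)
14. Padberg, M.: The Boolean quadric polytope: some characteristics, facets and relatives. *Mathematical Programming* **45**, 139–172 (1989)
15. Sherali, H.D., Alameddine, A.: An explicit characterization of the convex envelope of a bivariate bilinear function over special polytopes. *Annals of Operations Research* **25**, 197–209 (1990)
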